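# Overlap Matters: The Size of Conic Optimality Certificates for Cardinality-Constrained Clustering of Two Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conic relaxations can prove that a clustering is exactly optimal, either on their own or inside a branch-and-bound scheme. We determine how large such proofs must be when the clusters overlap. We consider two unit-variance spherical Gaussians in $\mathbb R^d$ with known cardinalities in fixed proportion, squared distance $\kappa\log d$ between their means, and $d^{\omega+o(1)}$ datapoints, where $\omega>\max\{2,\kappa/8\}$. If $0<\kappa<4$, then with high probability every certificate that branches on points or pairs and uses a fixed level of the Lasserre hierarchy has at least $\exp(d^{1-\kappa/4-o(1)})$ leaves. For some $c>0$, a lower bound of $\exp(d^c)$ survives the addition of $\exp(d^c)$ data-independent cuts of bounded degree. For unequal proportions, the exponent $1-\kappa/4$ is sharp. It is attained by the semidefinite relaxation of Rujeerapaiboon, Schindler, Kuhn and Wiesemann, which needs no branching at all if $\kappa>4$.

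**Key words:** semidefinite programming, $K$-means clustering, sum of squares, branch-and-bound

## 1. Introduction

The cardinality-constrained $K$-means problem splits datapoints $\xi_1,\dots,\xi_N\in\mathbb R^d$ into groups of given sizes with the least total scatter. For two groups it reads

$$
\text{minimize}\quad\sum_{k=1}^2\sum_{i\in I_k}\Big\|\xi_i-\frac1{n_k}\sum_{j\in I_k}\xi_j\Big\|^2\quad\text{over partitions }(I_1,I_2)\text{ with }|I_k|=n_k. \tag{1}
$$

Rujeerapaiboon et al. (2019) proposed a semidefinite relaxation $\mathcal R_{\rm SDP}$ of this NP-hard problem, strengthened by valid cuts. They proved its balanced variant exact when all cluster diameters are smaller than all distances between clusters. They also found it exact or nearly exact on data far from this condition, and they asked for better a-priori guarantees. Branch-and-cut solvers built on such relaxations have since appeared (Piccialli and Sudoso 2025, Sudoso and Aloise 2026).

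We ask how far this approach can go. When can an optimal clustering of overlapping data be certified by a tractable relaxation? When it cannot, do stronger relaxations, further cuts or branching help?

Existing guarantees mostly concern recovery of a planted partition. For Gaussian mixtures of moderate dimension, the relaxation of Peng and Wei (2007) achieves exact recovery once the squared separation exceeds about $8\log N$ (Chen and Yang 2021). Li et al. (2020) show that it can be exact only if an empty slab separates the clusters. Below the recovery threshold, Giraud and Verzelen (2019) bound the misclassification rate, which does not certify optimality. Exactness without recovery has been observed by Awasthi et al. (2015) and De Rosa et al. (2024), and Bandeira et al. (2014) posed its explanation as an open problem for related estimators. The negative results in this literature concern individual relaxations; see Table 1.

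| | Rujeerapaiboon et al. | Li et al. | De Rosa et al. | This paper |
|---|---|---|---|---|
| relaxation | LP, SDP | SDP | LP | every fixed Lasserre level |
| condition | perfect separation | proximity | proximity | overlapping Gaussians |
| negative result | none | necessary condition | family of instances | typical instances |
| branching bounds | no | no | no | upper and lower |

*Table 1: Comparison of exactness results.*

Our contributions concern the two-component model (G) of Section 2.

1. For squared separation $\kappa\log d$ with $\kappa<4$, we prove that branch-and-bound needs $\exp(d^{1-\kappa/4-o(1)})$ leaves at every fixed Lasserre level. A superpolynomial bound persists under a subexponential family of data-independent cuts of bounded degree.
2. For unequal proportions, we show that $\mathcal R_{\rm SDP}$ attains this exponent and is exact for $\kappa>4$. Thus no fixed level improves on its threshold or its exponent.
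3. We give a short positivity proof for the pseudo-expectations behind the lower bound.

The pseudo-expectations come from the pseudo-calibration recipe of Barak et al. (2019). The closest results are those of Ghosh et al. (2020), who pseudo-plant an unbiased Boolean vector in a random subspace, and Diakonikolas et al. (2024), who treat non-Gaussian components under approximate moment constraints. Both reach growing degrees. We need biased variables that are exactly Boolean, as well as cuts. Our positivity argument appears to be new, although low-degree approximation of matrix-valued functions is also central to Lee et al. (2015) and Hopkins et al. (2017).

Section 2 states the main theorem. Section 3 constructs the pseudo-expectations, Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes.

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable (of its Frobenius norm, for a matrix). Positive constants $c,C$ may change between occurrences. "With high probability" means with probability tending to one. We use five standard facts.

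- **(F1)** A polynomial $F$ of degree $k$ in standard Gaussians satisfies $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for $q\ge2$. Hence $\mathbb P(|F|>t\|F\|_2)\le\exp(-c_kt^{2/k})$ for large $t$ (Janson 1997). Polynomials of bounded degree in independent bits, whose probabilities stay away from 0 and 1, satisfy $\|F\|_2\le C\|F\|_1$ (O'Donnell 2014).
- **(F2)** All singular values of a standard Gaussian $s\times d$ matrix lie within $\sqrt s+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).
- **(F3)** The $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$.
- **(F4)** The orthonormal Hermite polynomials satisfy Cramér's bound $|\mathsf h_k(t)|\le Ce^{t^2/4}$, uniformly in $k$.
- **(F5)** If $Z\succeq0$, its blocks satisfy $|\langle M,Z_{SS'}\rangle|\le\|M\|(\operatorname{Tr}Z_{SS}\operatorname{Tr}Z_{S'S'})^{1/2}$.

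## 2. Problem Formulation and Analysis

### 2.1. Relaxations and Certificates

Encode clusterings by $\mathcal X=\{x\in\{\pm1\}^N:\mathbf 1^\top x=n_1-n_2\}$, where $x_i=1$ means $i\in I_1$. Let $\Xi$ have rows $\xi_i$, and put

$$
\beta^2=\frac1{n_1}+\frac1{n_2},\qquad \bar x=\frac\beta2\Big(x-\frac{n_1-n_2}N\mathbf 1\Big).
$$

Then $\bar x$ is a unit vector, and the objective of (1) is $f(x)=\text{const}-\|\Xi^\top\bar x\|^2$.

A *pseudo-expectation of level $D$* on a Boolean cube is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2D$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le D$. The relaxation $\mathcal R_D$ (Lasserre 2001) minimizes $\tilde{\mathbb E}f$ subject to

$$
\tilde{\mathbb E}\big[(\mathbf 1^\top x-n_1+n_2)g\big]=0\quad(\deg g<2D),\qquad \tilde{\mathbb E}\big[(1\pm x_i)(1\pm x_j)\big]\ge0 .
$$

The relaxation $\mathcal R_1$ is $\mathcal R_{\rm SDP}$ for two clusters. For $D\ge2$, the last inequalities are redundant. A *cut* is a polynomial $q$ of degree at most $2D$ that is non-negative on $\mathcal X$, and it adds the constraint $\tilde{\mathbb E}q\ge0$.

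A *cell* is a system of equations of the form $x_i=\pm1$ or $x_ix_j=\pm1$. Its *bound* is the value of the relaxation when these equations are imposed in the same way as the cardinality equation. A *certificate* is a family of cells that covers $\mathcal X$ and whose bounds are all at least $\min_{\mathcal X}f$. The leaves of a completed branch-and-bound tree form a certificate. The cells may depend arbitrarily on the data.

**(G) Overlapping Gaussians:** Fix $\alpha\in(0,\frac12]$, $\kappa>0$ and $\omega>\max\{2,\kappa/8\}$. Let $d\to\infty$, $N=d^{\omega+o(1)}$, $n_1=\alpha N$ and $\Delta^2=\kappa\log d$. The datapoints are independent Gaussians with identity covariance. The first $n_1$ have mean $\frac\Delta2e_1$, and the others have mean $-\frac\Delta2e_1$.

Under (G), $d^{\omega-\kappa/8+o(1)}$ points lie closer to the wrong mean.

**Theorem 1 (Size of Certificates).** *Assume (G) and fix $D\ge1$. There is $c>0$ such that the following statements hold with high probability.*

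1. *If $\kappa<4$, every certificate based on $\mathcal R_D$ has at least $\exp(c\,d^{1-\kappa/4}/\log d)$ cells.*
2. *If $\kappa<4$ and $\mathcal R_D$ is strengthened by a data-independent family of at most $\exp(d^c)$ cuts, every certificate has at least $\exp(d^c)$ cells.*
3. *If $\kappa\le4$ and $\alpha<\frac12$, some branch-and-bound tree based on $\mathcal R_{\rm SDP}$ has at most $\exp(d^{1-\kappa/4+o(1)})$ leaves.*
4. *If $\kappa>4$ and $\alpha<\frac12$, the optimal clustering is the unique solution of $\mathcal R_{\rm SDP}$.*

### 2.2. Properties of Optimal Clusterings

Write $\xi_i=(a_i,h_i)\in\mathbb R\times\mathbb R^{d-1}$. Let $H$ have rows $h_i$, and set $W=HH^\top-(d-1)\mathbb I$. For $x\in\mathcal X$, define

$$
A=\langle a,\bar x\rangle,\qquad r=\|H^\top\bar x\|,\qquad \Lambda=A/\beta,\qquad \sigma_i=\langle\xi_i,\Xi^\top\bar x\rangle/\beta .
$$

We call $\sigma_i$ the *score* of point $i$. Any other clustering can be written as $x'_i=x_i(1-2z_i)$ with $z_i\in\{0,1\}$ and $\sum_ix_iz_i=0$. Expanding the square gives

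$$
\beta^{-2}\big(f(x')-f(x)\big)=2\sum_ix_i\sigma_iz_i-\Big\|\sum_ix_iz_i\xi_i\Big\|^2. \tag{2}
$$

In particular, an optimal $x$ satisfies

$$
2(\sigma_i-\sigma_j)\ge\|\xi_i-\xi_j\|^2\qquad(i\in I_1,\ j\in I_2). \tag{3}
$$

Let $x^0$ be the planted clustering, and let $L$ be a large constant multiple of $\sqrt{d\log N}$.

**Lemma 1.** *Under (G), there is an event $\mathcal T$ of probability $1-o(1)$, invariant under rotations of the last $d-1$ coordinates, on which the following hold.*

- *(a) $\|\Xi-\mathbb E\Xi\|\le3\sqrt N$ and $\sum_i\big||a_i|-\Delta/2\big|\le N$.*
- *(b) $\|W_{SS}\|\le C(\sqrt{d|S|\log N}+|S|\log N)$ for every index set $S$. In particular, $|W_{ij}|\le L$.*
- *(c) Every optimal $x$, replaced by $-x$ if necessary when $\alpha=\frac12$, has $\langle\bar x,\bar x^0\rangle=1-o(1)$, $\Lambda=(1+o(1))\Delta/\beta^2$ and $r\le L$.*
- *(d) For this $x$, we have $\sigma_i/\Lambda=a_i+o(1/\Delta)$ uniformly in $i$. The smallest score in $I_1$ and the largest score in $I_2$ are both $O(\Lambda/\Delta)$ in absolute value.*

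*Proof.* Claims (a) and (b) follow from (F2), a union bound and the law of large numbers.

By (a), $\Xi^\top\bar x$ lies within $3\sqrt N$ of $(\Delta/\beta)\langle\bar x,\bar x^0\rangle e_1$. Comparing an optimal $x$ with $x^0$ gives $|\langle\bar x,\bar x^0\rangle|\ge1-C/\Delta$. Since this inner product is always at least $-\alpha/(1-\alpha)$, the first two claims in (c) follow.

Let $x^a$ assign the $n_1$ largest $a_i$ to $I_1$, and let $t^*$ be the smallest of them. The random variable $|\{i:a_i\ge t\}|-n_1$ has mean $n_2\Phi(-\Delta/2-t)-n_1\Phi(-\Delta/2+t)$, where $\Phi$ is the normal distribution function. At $t=\pm C/\Delta$ these means have opposite signs. Both they and the variances are of order $Ne^{-\Delta^2/8}/\Delta\to\infty$. Hence $t^*$ and the next order statistic are $O(1/\Delta)$ with high probability.

Two more properties hold with high probability. First, $\|H^\top\bar x^a\|\le2\sqrt d$, because $x^a$ is independent of $H$. Second, for every $w\le1$, at most $Nwd^{-\kappa/9}+\sqrt{Nd}$ of the $a_i$ lie within $w$ of $t^*$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, as both densities are at most $d^{-\kappa/9}/2$ on $[-2,2]$.

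Let $S$ be the set on which $x$ and $x^a$ differ. Optimality gives $r^2\ge\langle a,\bar x^a\rangle^2-A^2$, and the triangle inequality gives $r\le2\sqrt d+\beta\sqrt{|S|}\,\|H_S\|$. By (a) and (b),

$$
\Delta\sum_{i\in S}|a_i-t^*|\le r^2\le Cd+C|S|\min\{1,|S|\log N/N\}.
$$

If $|S|\ge4\sqrt{Nd}$, then half of $S$ has distance at least $\min\{1,|S|d^{\kappa/9}/(4N)\}$ from $t^*$, which contradicts this display. Thus $|S|<4\sqrt{Nd}$ and $r\le L$.

Finally, $|\sigma_i/\Lambda-a_i|\le\|h_i\|r/A=o(1/\Delta)$ because $\omega>2$. By (3), $I_1$ holds the $n_1$ largest scores. This proves (d). □

## 3. Pseudo-Expectations for Sparse Vectors

The next theorem does not involve clustering. It says that a bounded level of the hierarchy cannot rule out a sign vector whose image under a Gaussian matrix has heavy tails.

**Theorem 2 (Pseudo-Planting).** *Fix $D\ge1$ and $C_0,p_0>0$. Let $G$ be a standard Gaussian $m\times n$ matrix with $m\le C_0n$. Attach a binary variable $z_i$ to each column, and a binary variable $z_j$ and a number $p_j\in[p_0,\frac12]$ to each row. Let $\mathcal Q$ be a deterministic family of at most $\exp(n^{1/(600D)})$ non-negative functions of $z$ of degree at most $2D$.*

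*For large $n$, with probability at least $1-e^{-n}$, there is a pseudo-expectation of level $D$ such that $\tilde{\mathbb E}q\ge0$ for all $q\in\mathcal Q$, $\tilde{\mathbb E}z_j\le2p_j$ for all rows $j$, and*

$$
\sum_{j,i}\Big(\tilde{\mathbb E}z_jz_i-\tilde{\mathbb E}z_j\,\tilde{\mathbb E}z_i-c_j\frac{G_{ji}}{\sqrt n}\Big)^2=o(n), \tag{4}
$$

*where the numbers $c_j\in[\sqrt{p_j}/4,1]$ are deterministic.*

*Proof.* We define a candidate functional and find a basis in which its moment matrix has small norm. We then show that this matrix is almost positive semidefinite, and we remove the defect by adding noise. Throughout, $T=48D$.

**Step 1: The candidate.** Let $y=2z-1$. Let $\pi$ be the product distribution with $\pi(z_i=1)=\frac12$ and $\pi(z_j=1)=p_j$, and put

$$
\chi_j=\frac{z_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad Y_j=\frac1{\sqrt n}\sum_iG_{ji}y_i .
$$

The *planted distribution* draws $y$ from $\pi$ and then draws $G$ conditionally on $Y_j=\chi_j$ for all $j$. An unqualified $\mathbb E$ refers to standard Gaussian $G$. With a formal variable $u$, define

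$$
\sum_ku^kL_k(y,G)=\prod_j\sum_{s\ge0}u^s\mathsf h_s(\chi_j)\mathsf h_s(Y_j),\qquad \mathcal E_k[g]=\mathbb E_\pi[gL_k].
$$

By Hermite expansion in the $Y_j$, every function $F(y,G)$ that is a polynomial of degree at most $\ell$ in $G$ satisfies

$$
\mathbb E_{\rm planted}F=\sum_{k\le\ell}\mathbb E\,\mathcal E_k[F]. \tag{5}
$$

Our candidate is $\mathcal E=\sum_{k\le T}\mathcal E_k$.

We need a low-degree estimate of the kind in Mao and Wein (2021). Let $\rho=n^{-1}\sum_iy_iy_i'$, where the sum runs over columns. Then $\mathbb E L_k(y,G)L_k(y',G)$ equals $\rho^k$ times the coefficient of $u^k$ in $\prod_jK_j(u)$, where

$$
K_j(u)=\sum_su^s\mathsf h_s(\chi_j)\mathsf h_s(\chi'_j).
$$

View these kernels as operators with respect to $\pi$. The kernel $\rho^k$ has norm at most $\mathbb E|\rho|^k\le(k/n)^{k/2}$. The functions $\mathsf h_1(\chi_j)$ and $\mathsf h_2(\chi_j)$ have mean zero. By (F4), therefore, $\|K_j(u)\|\le1+Cu^3$ and $\langle\chi_j,K_j(u)\chi_j\rangle\le Cu$ for small $u>0$. All coefficients of $\prod_jK_j(u)$ are positive semidefinite. Evaluating at $u=n^{-1/3}$ thus gives

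$$
\|\mathcal E_k[g]\|_2^2\le C\big(\sqrt k\,n^{-1/6}\big)^k\,\mathbb E_\pi g^2\qquad(k\ge1). \tag{6}
$$

For fixed $k$, the same calculation gains a factor $n^{-1/3}$ for $g=\chi_j$. It gains $n^{-1/2}$ for $g=y_i$, because $\mathbb E[y_iy_i'\rho^k]=\mathbb E\rho^{k+1}$. For $g=\chi_jy_i$ it gains both factors. Since $\mathcal E_1[\chi_jy_i]=G_{ji}/\sqrt n$, we obtain

$$
\|\mathcal E[\chi_j]\|_2^2\le Cn^{-1/2},\quad\|\mathcal E[y_i]\|_2^2\le Cn^{-2/3},\quad\big\|\mathcal E[\chi_jy_i]-G_{ji}/\sqrt n\big\|_2^2\le Cn^{-7/6}. \tag{7}
$$

**Step 2: A change of basis.** Call a random matrix *tame* if every fixed moment of its operator norm is at most $n^{o(1)}$. Submatrices, and sums or tensor products of boundedly many tame matrices, are tame.

Let $\mathcal E_u=\sum_ku^k\mathcal E_k$ and $\mathcal P_u=\mathcal E_u/\mathcal E_u[1]$, both as formal series. Introduce $w_j=\chi_j+\sqrt{-1}\,\nu_j$ with independent standard Gaussians $\nu_j$. The mean of $w_j^s$ over $\nu_j$ is $\sqrt{s!}\,\mathsf h_s(\chi_j)$, so the Hermite generating function yields

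$$
\mathcal P_u[g]=\frac{\mathbb E_0[ge^{uV}]}{\mathbb E_0[e^{uV}]},\qquad V=\frac1{\sqrt n}\sum_{j,i}G_{ji}w_jy_i .
$$

Here $\mathbb E_0$ is expectation over $(y,\nu)$, formally reweighted by $\prod_je^{-u^2w_j^2/2}$. It factorizes over rows and columns. The joint cumulants of $\mathcal P_u$ are therefore

$$
\operatorname{cum}_u(y_{v_1},\dots,y_{v_s})=\sum_{e\ge0}\frac{u^e}{e!}\operatorname{cum}_0(y_{v_1},\dots,y_{v_s},\underbrace{V,\dots,V}_{e}).
$$

Regard rows and columns as vertices, and entries of $G$ as edges. A cumulant vanishes if its arguments split into two independent groups. Hence each coefficient of the $e$-th term is $n^{-e/2}$ times a sum of products of $e$ entries of $G$, with bounded deterministic weights. In each product, the edges and the vertices $v_1,\dots,v_s$ form a connected graph.

Arrange such a coefficient as a matrix $M$ by splitting $(v_1,\dots,v_s)$ into two non-empty tuples. Every term of $\operatorname{Tr}(MM^\top)^q$ corresponds to a connected multigraph with $2qe$ edges. Its mean vanishes unless each edge is repeated, and then the graph has at most $qe+1$ vertices. Thus $\mathbb E\|M\|^{2q}\le C_qn$ for every $q$, and $M$ is tame.

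For a set $S$ of at most $D$ variables, let $\phi_S^u$ be the coefficient of $\prod_{v\in S}t_v$ in $e^{\langle t,y\rangle}/\mathcal P_u[e^{\langle t,y\rangle}]$. These are Appell polynomials. They have the form

$$
\phi_S^u=\sum_{U\subseteq S}b_u(S\setminus U)\prod_{v\in U}y_v,\qquad b_u(\emptyset)=1, \tag{8}
$$

where each $b_u(\cdot)$ is a fixed polynomial in the moments of $\mathcal P_u$.

If $\mathcal K$ is the cumulant generating function of $\mathcal P_u$, then the numbers $\mathcal P_u[\phi^u_S\phi^u_{S'}]$ are the multilinear coefficients of $\exp(\mathcal K(t+t')-\mathcal K(t)-\mathcal K(t'))$. Each is thus a sum of products of cumulants, taken over the partitions of $S\sqcup S'$ in which every block meets both sets (Giraitis and Surgailis 1986). Consequently, every $u$-coefficient of this Gram matrix is assembled from tensor products of the matrices $M$, and it is tame. Moreover, $\mathcal P_u[\phi^u_S]=0$ for $S\ne\emptyset$.

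Let $\phi_S$ be $\phi^u_S$ truncated after $u^T$ and evaluated at $u=1$, and set

$$
B=\big(\mathcal E[\phi_S\phi_{S'}]\big)_{|S|,|S'|\le D}.
$$

By (6), (F1) and Hölder's inequality, the $k$-th coefficient of each scalar series above is $O(n^{-k/12})$ in $L^q$, for fixed $k$ and $q$. Hence $B_{SS'}$ differs by $O(n^{-T/12})$ from the truncation of $\mathcal E_u[1]\,\mathcal P_u[\phi^u_S\phi^u_{S'}]$. Since $B$ has $O(n^D)$ rows, it is tame. With high probability, $B_{\emptyset\emptyset}=1+o(1)$ and the rest of that row has norm $o(1)$.

**Step 3: Approximate positivity.** We claim that, for every fixed $\eta>0$,

$$
B\succeq-\eta\,\mathbb I\quad\text{with high probability}. \tag{9}
$$

Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-\eta]$ and 0 on $[0,\infty)$, and let $Q=\psi(B)$. We first show that $Q$ is very close to a polynomial of low degree in $G$.

Let $G_\theta=G\cos\theta+G'\sin\theta$, where $G'$ is an independent copy of $G$. Then $B(G_\theta)$ is a trigonometric polynomial of degree at most $3T$. Its derivatives are fixed linear combinations of finitely many of its values, so they are tame. We can write $\psi(B)=\int(e^{\sqrt{-1}\,tB}-\mathbb I)\,t^{-1}\varphi(t)\,dt$ with a Schwartz function $\varphi$. By Duhamel's formula, each derivative $\partial_\theta^sQ(G_\theta)$ is tame as well.

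Let $Q_k$ be the Hermite component of $Q$ of degree $k$. Then

$$
\mathbb E\langle Q(G_\theta),Q(G_{\theta'})\rangle=\sum_k\|Q_k\|_2^2\cos^k(\theta-\theta').
$$

The function $\cos^k$ is the characteristic function of a sum of $k$ random signs, whose $2s$-th moment is at least $k^s$. Differentiating $s$ times in each angle gives

$$
\sum_kk^s\|Q_k\|_2^2\le\|\partial^s_\theta Q\|_2^2\le n^{D+o(1)}
$$

for every fixed $s$. Put $\ell=\lceil n^{1/100}\rceil$ and $F=\sum_{k\le\ell}Q_k$. Then $\|Q-F\|_2$ decays faster than any power of $n$.

Now apply (5) to the non-negative function $\|F\phi\|^2$, where $\phi=(\phi_S)_S$. With $B^{(k)}=(\mathcal E_k[\phi_S\phi_{S'}])$, this gives

$$
0\le\mathbb E\operatorname{Tr}(F^2B)+\sum_{T<k\le2\ell+2T}\mathbb E\operatorname{Tr}(F^2B^{(k)}).
$$

By (F1), $\|F\|_{2\ell/(\ell-1)}\le C\|F\|_2\le Cn^{D/2}$. By (F1) and (6), every $k$ in the sum satisfies

$$
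\|B^{(k)}\|_\ell\le Cn^D(C\ell)^{(k+2T)/2}\big(\sqrt k\,n^{-1/6}\big)^{k/2}\le Cn^{D-k/16}.
$$

Hölder's inequality bounds the sum by $Cn^{2D-T/16}=o(1)$. The same estimates show that $\|B\|_F(\|F\|_F+\|Q\|_F)$ has $L^2$ norm $n^{O(1)}$, so we may replace $F$ by $Q$ in the first term. Hence $\mathbb E\operatorname{Tr}(Q^2B)\ge-o(1)$.

However, $\operatorname{Tr}(Q^2B)$ is never positive, and it is at most $-\eta$ when $B\not\succeq-\eta\mathbb I$. This proves (9).

**Step 4: Exact positivity.** Let the operator $\mathcal N$ average a function over independent flips of its variables, each with probability $p_0/10$. Define

$$
\tilde{\mathbb E}g=\mathcal E[\mathcal Ng]/\mathcal E[1].
$$

Put $\lambda=1-p_0/5$ and $\tau=(1-\lambda^2)/\lambda^2\le1$. For multilinear $g$ of degree at most $D$, set $\hat g(y)=g(\lambda y)$. Taylor expansion around $\lambda y$ gives

$$
\mathcal N(g^2)=\sum_S\tau^{|S|}(\partial_S\hat g)^2 .
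$$

By (8), the $\phi_S$ form a basis, and $\partial_S\phi_{S'}$ equals $\phi_{S'\setminus S}$ if $S\subseteq S'$ and zero otherwise. Write $\hat g=\sum_Sg_S\phi_S$. Then (9) and the end of Step 2 imply, simultaneously for all $g$,

$$
\mathcal E[\mathcal N(g^2)]\ge\sum_S\tau^{|S|}\Big(\tfrac12g_S^2-2\eta\sum_{S'\supsetneq S}g_{S'}^2\Big)\ge\Big(\tfrac12\tau^D-2^{D+1}\eta\Big)\sum_Sg_S^2 .
$$

This is non-negative for small $\eta$. Thus $\tilde{\mathbb E}$ is a pseudo-expectation with high probability.

**Step 5: The remaining claims.** By (6), (7) and (F1), the bounds $\tilde{\mathbb E}z_j\le2p_j$ and (4) hold with high probability, with $c_j=\lambda^2\sqrt{p_j(1-p_j)}/2$.

For $q\in\mathcal Q$, the function $g=\mathcal Nq$ is non-negative and of bounded degree. Hence $\mathcal E_0[g]=\mathbb E_\pi g\ge c(\mathbb E_\pi g^2)^{1/2}$. By (6) and (F1), $\mathbb P(\mathcal E[g]<0)\le\exp(-cn^{1/(6T)})$, which permits a union bound over $\mathcal Q$.

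All conclusions therefore hold on a set of matrices of measure at least $1/2$. By (F3), $G$ lies within Frobenius distance $2\sqrt n$ of a matrix $G'$ in this set with probability at least $1-e^{-n}$. We use the pseudo-expectation of $G'$. Replacing $G'$ by $G$ changes the square root of the sum in (4) by at most 2. □

## 4. Lower Bounds

### 4.1. A Local Obstruction

We now exchange pairs of points across the cluster boundary. Roughly, the $n$ cheapest exchanges act as the columns in Theorem 2, and more expensive ones act as the rows. Every dyadic scale of rows yields the same net gain, so enough scales outweigh the cost of the columns.

**Proposition 1 (Local Obstruction).** *For every $\mu\ge1$ there are $R\in\mathbb N$ and $\varepsilon>0$ such that the following holds for fixed $D\ge2$, $n\to\infty$, $n=o(d)$ and $d=o(N)$. Fix $x\in\mathcal X$ and disjoint pairs $(i_e,j_e)\in I_1\times I_2$ for $e\le2^{2R+1}n$. Suppose that the data are random and satisfy*

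$$
2(\sigma_{i_e}-\sigma_{j_e})-2(d-2)\le\tfrac12\mu\max\{e,n\}\sqrt{d/n}. \tag{10}
$$

*Suppose also that the last $d-2$ coordinates of $\xi_{i_e}-\xi_{j_e}$ are $\sqrt2\,\eta_e-\beta v$, where the $\eta_e$ are independent standard Gaussian vectors and $v$ is a standard Gaussian vector that may depend on them.*

*Then, with probability $1-O(e^{-n})$, every cover of $\mathcal X$ by at most $2^{\varepsilon n}$ cells contains a cell whose $\mathcal R_D$ bound is below $f(x)$. The same holds in the presence of deterministic cuts if the numbers of cuts and cells are at most $\exp(n^{1/(1200D)})$.*

*Proof.* Let $J_0=\{1,\dots,n\}$, and let $J_s=\{e:2^sn<e\le2^{s+1}n\}$ for $R<s\le2R$. For each $e$ in these blocks, let $z_e$ indicate that pair $e$ is exchanged. All other points stay in place. Every binary $z$ gives a feasible clustering, so every pseudo-expectation in $z$ gives a feasible solution of $\mathcal R_D$.

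Let $V=(\langle\eta_e,\eta_{e'}\rangle)_{e,e'}-(d-2)\mathbb I$. By (F2), with probability $1-O(e^{-n})$ we have $\|v\|\le2\sqrt d$, and the blocks of $V$ satisfy

$$
\|V_{ss'}\|\le C_12^{\max\{s,s'\}/2}\sqrt{dn} \tag{11}
$$

with an absolute constant $C_1$. The vector $\beta v$ changes the Gram matrix of the differences by $o(\sqrt{dn})$ in norm. Dropping the first two coordinates from the square in (2), we find

$$
\frac{\tilde{\mathbb E}f-f(x)}{\beta^2n\sqrt{dn}}\le\tilde{\mathbb E}\Psi+o(1),\qquad \Psi(z)=\frac\mu n\sum_s2^s\sum_{e\in J_s}z_e-\frac{2z^\top Vz}{n\sqrt{dn}},
$$

uniformly over pseudo-expectations in $z$.

**Step 1: An improving solution.** Let $\Sigma$ be the Gram matrix of the $\eta_e$ with $e\in J_0$. The block of $V$ with rows outside $J_0$ and columns in $J_0$ equals $G\Sigma^{1/2}$ for a standard Gaussian matrix $G$. By (11), $\|\Sigma^{1/2}-\sqrt d\,\mathbb I\|=o(\sqrt d)$. Except with probability $O(e^{-n})$, the rows of $G$ in $J_s$ have total squared norm $(1+o(1))2^sn^2$.

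Apply Theorem 2 with $\sqrt{p_s}=2^{-s}/(4\mu)$ on $J_s$. We split $\tilde{\mathbb E}\Psi$ into four parts.

- The linear terms contribute at most $\mu+\sum_{s>R}2\mu4^sp_s=\mu+R/(8\mu)$.
- By (4), the covariances between rows and columns contribute at most $-\sum_{s>R}2^s\sqrt{p_s}+o(1)=-R/(4\mu)+o(1)$.
- By (11), the products of row means and column means contribute at most $C\sum_{s>R}2^sp_s\le C$.
- By (11) and (F5), the remaining blocks contribute at most $C+C\sum_{s,s'>R}2^{-\min\{s,s'\}/2}\le C$.

The constants in the last two items are absolute. For large $R$ we thus have $\tilde{\mathbb E}\Psi\le-1$.

**Step 2: Branching.** Consider a cover by $\mathcal L$ cells. One of them contains at least a fraction $1/\mathcal L$ of the vectors $z$. In terms of $z$, its equations are linear over $\mathbb F_2$, have at most two variables each, and have rank at most $\log_2\mathcal L$. They therefore involve at most $2\log_2\mathcal L\le2\varepsilon n$ variables.

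Replace these variables by constants that solve the equations. The resulting pseudo-expectation is feasible for the cell. By (11) and (F5), the replacement changes $\tilde{\mathbb E}\Psi$ by at most $C(R,\mu)\sqrt\varepsilon$, which is below $1/2$ for small $\varepsilon$.

If there are cuts, let $\mathcal Q$ consist of their restrictions to the variables $z$, under every assignment of at most $3n^{1/(1200D)}$ of these variables. This family is deterministic and small enough for Theorem 2. Hence the cuts still hold after the replacement. □

### 4.2. Locating the Obstruction at the Optimum

The points near the optimal boundary depend on the entire dataset. We deal with this dependence by summing over all candidates for the optimum, much as one counts metastable states of a spin glass (Tanaka and Edwards 1980).

*Proof of Theorem 1, parts 1 and 2.* We may assume $D\ge2$. Put

$$
\varrho=e^{-\Delta^2/8}/\Delta,\qquad n=\lceil\gamma d\varrho^2\rceil,
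$$

where $\gamma$ is a large constant. Then $d\varrho^2=d^{1-\kappa/4}/\Delta^2$, so $\log N=o(n)$ and $n=o(d)$. The constants $C$ below do not depend on $\gamma$ or $R$.

Let $\mathcal B_x$ be the event that $\mathcal T$ holds, that $x$ is optimal with $A>0$, and that some certificate obeys the size limits of Proposition 1. It suffices to prove $\sum_x\mathbb P(\mathcal B_x)\to0$.

**Step 1: A common probability space.** Let $g\in\mathbb R^N$ and $\Gamma\in\mathbb R^{N\times(d-2)}$ be standard Gaussian, and let $r^2$ be chi-squared with $d-1$ degrees of freedom. Take them independent of each other and of $a$. For $x\in\mathcal X$, let $\Xi^x$ have rows

$$
\big(a_i,\ g_i+(r-\zeta)\bar x_i,\ \Gamma_i-\bar x_iv\big),\qquad\zeta=\langle g,\bar x\rangle,\quad v=\Gamma^\top\bar x .
$$

Since $H^\top\bar x$ and $(\mathbb I-\bar x\bar x^\top)H$ are independent, $\Xi^x$ has the law of $\Xi$ up to a rotation of the last $d-1$ coordinates. The standard Gaussian $\zeta$ is independent of $\Xi^x$. Therefore

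$$
\mathbb P(\mathcal B_x)\le2\,\mathbb P\big(\Xi^x\in\mathcal B_x,\ |\zeta|\le1\big). \tag{12}
$$

Put $\theta=r/A$ and $b_i=a_i+\theta g_i$. The scores of $x$ in $\Xi^x$ do not involve $\Gamma$, and

$$
\sigma_i-\sigma_j=\Lambda(b_i-b_j)+r(r-\zeta)\qquad(i\in I_1,\ j\in I_2). \tag{13}
$$

**Step 2: Counting candidates.** Let $Y=\max\{r^2-d,0\}+4L$. On the event in (12), Lemma 1, (3) and (13) give $b_i-b_j\ge-Y/\Lambda$ for $i\in I_1$ and $j\in I_2$. They also show that $\Lambda$ is of order $N\Delta$, that $\theta=o(1/\Delta)$, $r\le L$ and $|g_i|\le N$, and that $\min_{I_1}b_i=O(1/\Delta)$.

Round $\theta$ to a multiple of $N^{-3}$ and redefine $b_i$ accordingly. This affects (13) by $o(1)$. Round $\min_{I_1}b_i$ down to a multiple $\tau$ of $N^{-3}$. With $w=CY/(N\Delta)=o(1/\Delta)$, we obtain

$$
b_i\ge\tau\ \text{ on }I_1,\qquad b_j\le\tau+w\ \text{ on }I_2. \tag{14}
$$

There are at most $N^6$ grid pairs with $0\le\theta\le1/\Delta$ and $|\tau|\le C/\Delta$. Fix one, and condition on a value $r\le L$. The $b_i$ are now independent, and their densities on $[-2C/\Delta,2C/\Delta]$ are within constant factors of $\Delta\varrho$. If $U$ counts the $b_i$ in $[\tau,\tau+w]$, then at most $2^U$ clusterings satisfy (14), and

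$$
\mathbb E[4^U\mid r]\le e^{C\varrho Y}. \tag{15}
$$

**Step 3: Finding cheap pairs.** Let $w_e=Ce/(N\Delta\varrho)$. Call the sample *regular* if, for all $n\le e\le2^{2R+1}n$, each of the intervals $(\tau+w,\tau+w+w_e]$ and $[\tau-w_e,\tau)$ contains at least $e$ of the $b_i$. These intervals have length $o(1/\Delta)$, and for large $C$ their expected counts exceed $8e$. By Chernoff's bound, regularity fails with probability $O(e^{-n})$.

Pair the $e$-th point above $\tau+w$ with the $e$-th point below $\tau$. By (14), these points lie in $I_1$ and $I_2$, respectively. If the sample is regular and $Y\le n/\varrho$, then (13) bounds the left side of (10) by $C\max\{e,n\}/\varrho$. Since $1/\varrho\le\sqrt{2\gamma d/n}$, condition (10) holds with $\mu=C\sqrt\gamma$. We choose $R$ for this $\mu$.

The pairs and condition (10) depend only on $(x,\theta,\tau,a,g,r)$. Conditionally on these, Proposition 1 applies with $\eta_e=(\Gamma_{i_e}-\Gamma_{j_e})/\sqrt2$. It bounds the conditional probability of $\mathcal B_x$ by $O(e^{-n})$.

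Now sum (12) over $x$ and over the grid. We treat the irregular samples with (15) and the Cauchy–Schwarz inequality, and we use $\mathbf 1\{Y>n/\varrho\}\le e^{\varrho Y-n}$. This gives

$$
\sum_x\mathbb P(\mathcal B_x)\le N^7e^{-n/2}\,\mathbb E e^{C\varrho Y}\le N^7\exp\big(Cd\varrho^2-n/2\big).
$$

The last step uses the chi-squared moment generating function and $\varrho L=o(d\varrho^2)$. The bound tends to zero for large $\gamma$. □

**Remark 1.** The proof exhibits an additive gap of $d^{2-3\kappa/8+o(1)}/N$, which is tiny compared with the optimal value. Theorem 1 concerns exact certificates. It does not obstruct solvers that stop at a fixed relative tolerance.

## 5. Upper Bounds

Let $\alpha<\frac12$ and let $x$ be optimal. Let $\tau$ be the midpoint between the smallest score in $I_1$ and the largest score in $I_2$, and define the *margins*

$$
m_i=2|\sigma_i-\tau|-(d-1).
$$

The smallest margin is the same in both clusters. On feasible exchanges, the right side of (2) equals

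$$
\sum_im_iz_i-\Big(\sum_ix_ia_iz_i\Big)^2-\sum_{i,j}x_ix_jW_{ij}z_iz_j . \tag{16}
$$

Fix $0<\nu<\kappa/8$ and put $\varrho_+=d^{-\kappa/8+\nu}$. Choose $\delta>0$ so that the densities of the $a_i$ are at most $d^{-\kappa/8+\nu/2}$ on $[-\delta\Delta,\delta\Delta]$. Let $P=\{i:|a_i|\le\delta\Delta\}$, and rank its points by increasing margin.

**Lemma 2.** *With high probability, $|P|=o(N)$, and the point of rank $j$ has margin at least $j/\varrho_+-3L$ for every $j$.*

*Proof.* The first claim follows from Markov's inequality. For the second, we use a winner-gap argument in the style of Beier and Vöcking (2006).

Fix $i$ and all data except $a_i$. Let $F_\pm(a_i)$ be the maximum of $\|\Xi^\top\bar x'\|^2$ over clusterings $x'$ with $x'_i=\pm1$ and $\langle\bar x',\bar x^0\rangle\ge3/4$. The values of $a_i$ for which $\|\Xi-\mathbb E\Xi\|\le3\sqrt N$ form an interval. On this interval, all these clusterings have $\langle a,\bar x'\rangle\ge\Delta/(2\beta)$. The derivative of $\|\Xi^\top\bar x'\|^2$ in $a_i$ is $2\langle a,\bar x'\rangle\bar x'_i$, so $F_+-F_-$ increases there at rate at least $\Delta/2$.

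On $\mathcal T$, exchanging $i$ with a point of smallest margin in the other cluster costs at most $\beta^2(2m_i+4L)$, by (16). Hence $m_i\ge-2L$ and $|F_+-F_-|\le\beta^2(2m_i+4L)$.

For $t\ge L$, the event $\mathcal T\cap\{m_i\le t\}$ therefore confines $a_i$ to an interval of length $Ct/N$ that is determined by the other data. So the expected number of $i\in P$ with $m_i\le t$, counted on $\mathcal T$, is at most $Ct\,d^{-\kappa/8+\nu/2}$.

Apply Markov's inequality at $O(\log N)$ dyadic values of $t$. With high probability, the count is at most $\varrho_+t$ for all $t\ge L$. Together with $m_i\ge-2L$, this proves the claim. □

**Proposition 2 (Growth).** *Let $\Theta=(d\varrho_++\sqrt d)\log^6N$. With high probability, every feasible solution of $\mathcal R_{\rm SDP}$ satisfies*

$$
\frac{\tilde{\mathbb E}f-f(x)}{\beta^2}\ge\sum_{i\in P}\Big(\frac{\operatorname{rank}(i)}{2\varrho_+}-\Theta\Big)\tilde{\mathbb E}z_i+N\sum_{i\notin P}\tilde{\mathbb E}z_i . \tag{17}
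$$

*Proof.* Let $Z=\tilde{\mathbb E}zz^\top$. The constraints of $\mathcal R_{\rm SDP}$ give

$$
Z\succeq0,\qquad0\le Z_{ij}\le Z_{ii}=\tilde{\mathbb E}z_i,\qquad\sum_jZ_{ij}=2\sum_{j\in I_1}Z_{ij}\le2n_1Z_{ii}.
$$

We bound the quadratic terms of (16) by linear combinations of the $Z_{ii}$, and we call the coefficient of $Z_{ii}$ the *charge* of point $i$.

**Step 1: The first coordinate.** This term is at most $\sum_{i,j}|a_i||a_j|Z_{ij}$. By Lemma 1(a), row $i\notin P$ sums to at most $|a_i|(n_1\Delta+N)Z_{ii}$. The entries with $i\in P$ and $j\notin P$ charge $o(N\Delta)|a_j|$ to $j$. We charge each entry in $P\times P$ to its index of higher rank, so that rank $j$ receives at most $2j\Delta^2$.

By Lemma 1(c) and (d), each $i\notin P$ has $m_i=(2+o(1))(1-\alpha)n_1\Delta|a_i|$. Since $\alpha<\frac12$, at least $cN\Delta^2$ of this margin remains after the charges.

**Step 2: The other coordinates.** Split $P$ into $O(\log N)$ blocks $P_s$ with ranks in $[2^s,2^{s+1})$. Let $t_s$ and $t_*$ be the traces of $Z$ on $P_s$ and on the complement of $P$.

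For $s'\le s$, Lemma 1(b) gives $\|W_{P_sP_{s'}}\|^2\le C2^s(d+2^{s'})\log^2N$. This is immediate if $2^s\le d$, and otherwise it follows from $\|H_S\|^2\le C(d+|S|\log N)$. By (F5), this block contributes at most

$$
\frac{2^s}{\varrho_+\log^2N}\,t_s+C\varrho_+(d+2^{s'})\log^4N\;t_{s'} .
$$

In total, these blocks charge rank $j$ at most $o(j/\varrho_+)+o(\Theta)$.

Next consider the entries between $P_s$ and the complement of $P$. For the blocks with $2^s\le d$, we use $|W_{ij}|\le L$ and charge $O(dL)=o(N)$ to each point outside $P$. A block with $2^s>d$ has squared norm at most $CN2^s\log N$, so it contributes at most $Nt_*/\log N+C2^st_s\log^2N$. Finally, the entries with both indices outside $P$ contribute at most $9Nt_*$.

Thus each point outside $P$ is charged $O(N)$ in this step. Over both steps, rank $j$ is charged $o(j/\varrho_+)+o(\Theta)$. Lemma 2 now gives (17). □

*Proof of Theorem 1, parts 3 and 4.* If $\kappa>4$, choose $\nu<\kappa/8-1/2$. Then $\varrho_+\Theta\to0$, and all coefficients in (17) are positive. The only optimal solution therefore has $Z=0$.

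Now let $\kappa\le4$. The negative terms in (17) sum to at least $-2\varrho_+\Theta^2$, and all but $4\varrho_+\Theta$ of the coefficients are at least $\Theta$. Hence $\tilde{\mathbb E}f>f(x)$ whenever $\sum_i\tilde{\mathbb E}z_i\ge k:=\lceil7\varrho_+\Theta\rceil$.

Branch on the variables one at a time. Stop when $k$ of them disagree with $x$, or when all are fixed. Every leaf then has bound at least $f(x)$, and there are at most $(N+1)^k\le\exp(d^{1-\kappa/4+3\nu})$ leaves. As $\nu$ can be arbitrarily small, the claim follows. □

## 6. Conclusion

For two overlapping Gaussians of unequal proportions under (G), the cost of a conic optimality proof changes abruptly at squared separation $4\log d$. Above this value, the relaxation of Rujeerapaiboon et al. (2019) is exact. Below it, the smallest certificate has $\exp(d^{1-\kappa/4+o(1)})$ cells at every fixed level of the hierarchy.

These results concern certification, and they do not show that an optimal clustering is hard to find. We also leave open the cases of more than two clusters, levels that grow with $d$, and data-dependent cuts outside a fixed subexponential family.

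## References

Awasthi, P., A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, R. Ward. 2015. Relax, no need to round: Integrality of clustering formulations. *ITCS*.

Bandeira, A., Y. Khoo, A. Singer. 2014. Open problem: Tightness of maximum likelihood semidefinite relaxations. *COLT*.

Barak, B., S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. 2019. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48.

Beier, R., B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

Chen, X., Y. Yang. 2021. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* 67.

Davidson, K., S. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

De Rosa, A., A. Khajavirad, Y. Wang. 2024. On the power of linear programming for K-means clustering. arXiv:2402.01061.

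Diakonikolas, I., S. Karmalkar, S. Pang, A. Potechin. 2024. Sum-of-squares lower bounds for non-Gaussian component analysis. *FOCS*.

Ghosh, M., F. Jeronimo, C. Jones, A. Potechin, G. Rajendran. 2020. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. *FOCS*.

Giraitis, L., D. Surgailis. 1986. Multivariate Appell polynomials and the central limit theorem. *Dependence in Probability and Statistics*. Birkhäuser.

Giraud, C., N. Verzelen. 2019. Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.

Hopkins, S., P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer. 2017. The power of sum-of-squares for detecting hidden structures. *FOCS*.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Lasserre, J. 2001. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11.

Lee, J., P. Raghavendra, D. Steurer. 2015. Lower bounds on the size of semidefinite programming relaxations. *STOC*.

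Li, X., Y. Li, S. Ling, T. Strohmer, K. Wei. 2020. When do birds of a feather flock together? k-means, proximity, and conic programming. *Math. Program.* 179.

Mao, C., A. Wein. 2021. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Peng, J., Y. Wei. 2007. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.* 18.

Piccialli, V., A. Sudoso. 2025. Global optimization for cardinality-constrained minimum sum-of-squares clustering via semidefinite programming. *Math. Program.*

Rujeerapaiboon, N., K. Schindler, D. Kuhn, W. Wiesemann. 2019. Size matters: Cardinality-constrained clustering and outlier detection via conic optimization. *SIAM J. Optim.* 29. arXiv:1705.07837.

Sudoso, A., D. Aloise. 2026. Optimality guarantees for minimum variance subset selection via semidefinite programming. arXiv:2611.13220.

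Tanaka, F., S. Edwards. 1980. Analytic theory of the ground state properties of a spin glass. I. Ising spin glass. *J. Phys. F* 10.
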